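# Releasing Harmonic Ritz Vectors in Implicitly Restarted GMRES for Hermitian Positive Definite Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Implicitly restarted GMRES normally keeps $k$ harmonic Ritz vectors in order to deflate $k$ eigenvalues. We ask how many eigenvalues can be handled if accurate vectors may be released. The matrix is Hermitian positive definite and the arithmetic is exact. With subspaces of dimension at most $m$ and at most $2m-1$ distinct eigenvalues, a simple release rule with suitable tolerances makes the number of correct digits grow exponentially, for every right-hand side. This threshold is sharp. With $2m$ or more distinct eigenvalues, and for almost every right-hand side, every choice of harmonic Ritz shifts gives only $O(N^3)$ digits in $N$ cycles. For matrices of any size, $k\ge2$ retained vectors can deflate $2k-1$ sufficiently small eigenvalues, in the sense of the asymptotic convergence factor. This last result uses parameters that depend on the matrix and the right-hand side.

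**Key words.** GMRES, implicit restarting, harmonic Ritz values, deflation, superlinear convergence

**AMS subject classifications.** 65F10, 65F15

## 1. Introduction

Restarting limits the storage of GMRES [14], but it lets a few small eigenvalues control the convergence. Morgan's implicitly restarted method, GMRES-IR [12], responds by carrying $k$ harmonic Ritz vectors from one subspace of dimension $m$ to the next. Equivalent methods are given in [11, 13]. In the usual account, each retained vector removes one eigenvalue, and it must be stored for as long as the benefit is wanted.

The conclusion of [12] suggests that converged vectors might be released. This raises a question of capacity: how many eigenvalues can a subspace of a given size remove if the eigenvectors take turns in it?

For Hermitian positive definite matrices in exact arithmetic, we show that releasing nearly doubles the usual count. The reason is particular to implicit restarting. To release a vector is to apply its harmonic Ritz value as a shift, and this value has twice as many correct digits as the vector. The eigenvalue therefore stays harmless for about as long as it was held.

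There are three results. Let $d$ be the number of distinct eigenvalues, and allow restarts from any dimension up to $m$.

- If $d\le 2m-1$, an explicit rule reduces the residual by a factor $\exp(-\xi^N)$ in $N$ cycles, for large $N$ and every right-hand side. Here $\xi>1$ depends only on $m$, and the tolerances of the rule depend on the matrix (Theorem 4.3).
- If $d\ge2m$, then for almost every right-hand side the residual stays above $\exp(-CN^3)$, however the retained harmonic Ritz vectors are selected (Theorem 5.3).
- Let $k\ge2$. Suppose that $j$ eigenvalues, $k<j\le 2k-1$, are sufficiently small and are present in the right-hand side, and that the rest lie in $[\alpha,\beta]$. With parameters depending on the problem, GMRES-IR$(m,k)$ with releasing converges asymptotically at least as fast as the Chebyshev bound for $m-k$ steps on $[\alpha,\beta]$ (Theorem 6.2).

These results describe what implicit restarting can do. They are not meant as competition for the short recurrences that are available in the Hermitian case.

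Section 2 reviews implicit restarting and related work. Section 3 looks at a single release. The three results are proved in sections 4, 5 and 6, and section 7 has examples.

## 2. Background

### 2.1. Restarts as polynomial filters

Let $A$ be Hermitian positive definite, with distinct eigenvalues $\lambda_1<\dots<\lambda_d$, and let $g$ be the smallest distance between them. The right-hand side is $b$ and the initial guess is zero. All vectors stay in the span of the spectral projections of $b$. So we may take $A=\mathrm{diag}(\lambda_1,\dots,\lambda_d)$ and $b$ real. Except in section 5, $\|b\|=1$. Define

$$K_n(s)=\mathrm{Span}\{s,As,\dots,A^{n-1}s\},\qquad \mathrm{res}_n(s)=\min_{\deg f\le n,\ f(0)=1}\|f(A)s\|.$$

A harmonic Ritz pair $(\theta,y)$ of $K_n(s)$ has $0\ne y\in K_n(s)$ and $Ay-\theta y\perp AK_n(s)$. It is an ordinary Ritz pair in the $A$-inner product. Hence the harmonic Ritz values $\theta_1<\dots<\theta_n$ lie in $[\lambda_1,\lambda_d]$ and are the Gauss quadrature nodes for the weights $w_l=\lambda_ls_l^2$. With $\pi(z)=\prod_\theta(1-z/\theta)$, the GMRES residual and the harmonic Ritz vectors are

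$$r=\pi(A)s,\qquad y=\prod_{\theta'\ne\theta}(I-A/\theta')\,s. \tag{2.1}$$

A *restart* selects $n\le m$ and a set of $p\ge1$ harmonic Ritz values of $K_n(s)$, called the shifts. It replaces $s$ by

$$s^+=\psi(A)s,\qquad \psi(z)=\prod_{\text{shifts }\theta}(1-z/\theta).$$

By (2.1), the other harmonic Ritz vectors span $K_{n-p}(s^+)$, and $r$ is also the GMRES residual for $K_{n-p}(s^+)$. The next cycle uses $K_m(s^+)$, which is the augmented subspace of [12, Theorem 5.14]. It ends with residual norm $\mathrm{res}_m(s^+)$. Taking $n<m$ means restarting from an earlier step of the cycle.

Initially $s=b$. We write $r_N$ for the residual at the end of cycle $N$, with $r_N=0$ after exact termination. Standard GMRES-IR$(m,k)$ always takes $n=m$ and the shifts $\theta_{k+1},\dots,\theta_m$.

### 2.2. Levels

The *level* of $\lambda_l$ is $\ell_l=\log|s_l|\in[-\infty,\infty)$. The sorted levels are $\ell_{(1)}\ge\ell_{(2)}\ge\cdots$. The letters $C$ and $c$ denote positive constants that may change from line to line. They depend only on $A$ and $m$ unless we say otherwise.

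**Lemma 2.1.** *For $n\le m$ and $n<d$, $\log\mathrm{res}_n(s)=\ell_{(n+1)}+O(1)$. A single shift raises no level by more than $C$. It lowers at most one level by more than $C$, that of the eigenvalue nearest to it.*

*Proof.* For the upper bound, let $f$ vanish at the eigenvalues with the $n$ highest levels. For the lower bound, interpolate $f$ at those with the $n+1$ highest levels. Since $f(0)=1$, we have $|f|\ge c$ at one of them. Finally, $|1-\lambda_l/\theta|\le C$ for all $l$, and $|\lambda_l-\theta|\ge g/2$ except at the nearest eigenvalue. ∎

### 2.3. Related work

Implicit restarting is due to Sorensen [15]. Lehoucq and Sorensen [9] purge converged vectors that are unwanted, and Stathopoulos, Saad, and Wu [16] select the retained vectors dynamically. Baglama, Calvetti, Golub, and Reichel [1] move accurate vectors into a preconditioner, where they are still stored. Here the wanted vectors themselves are thrown away.

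If nothing is retained and the restart length is fixed, superlinear convergence is impossible short of termination. Forsythe [4] showed this for restarted conjugate gradients, and Vecharynski and Langou [18] for GMRES with normal matrices. Colbrook, Stepaniants, and Townsend [2] give the finer asymptotics.

The closest results concern gradient methods that reuse old step sizes. Dai and Fletcher [3] used logarithms of eigencomponents, as we do, to predict that cyclic steepest descent is superlinear when $d$ is less than twice the cycle length. Gu [6] proved doubly exponential convergence in this range for almost every start; see also [7]. Li and Wang [10] show that exceptional starts exist. In our setting each shift is a current harmonic Ritz value and is used once. The upper bound has no exceptional starts, and the lower bound covers all selection strategies.

## 3. Releasing one vector

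In this section $2\le n\le m$, and $s$ has at least $n+1$ nonzero components. Put $x=\ell_{(n+1)}$ and $a=\ell_{(1)}-x$. The accuracy of a pair $(\theta,y)$ is measured by $\eta=\|Ay-\theta y\|/\|y\|$.

**Lemma 3.1.** *Let $(\theta,y)$ be a harmonic Ritz pair of $K_{n-1}(s)$ or $K_n(s)$, and let $\lambda_i$ be nearest to $\theta$. Then $\eta\ge ce^{-a}$ and $|\theta-\lambda_i|\le C\eta^2$. If $\eta$ is below a small constant, then $\ell_i\ge x+\log(1/\eta)-C$.*

*Proof.* Scale $y$ as in (2.1), so that $|y_l|\le Ce^{\ell_l}$ for all $l$. Since $(I-A/\theta)y$ is a GMRES residual, Lemma 2.1 gives $\eta\|y\|\ge ce^x$. This proves the first claim.

The components of $y$ other than $y_i$ have norm at most $2\eta\|y\|/g$. So for small $\eta$ we have $\|y\|\le2|y_i|\le Ce^{\ell_i}$, which gives the last claim. The second claim follows for small $\eta$ from $\sum_l\lambda_l(\lambda_l-\theta)y_l^2=0$, and it is trivial otherwise. ∎

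A large $a$ does not guarantee an accurate pair in $K_n(s)$, because two harmonic Ritz values may be near the same eigenvalue. This cannot happen at two consecutive steps. See [5] for a related use of consecutive Lanczos steps, and [8] for the general difficulty.

**Lemma 3.2.** *One of $K_{n-1}(s)$ and $K_n(s)$ has a harmonic Ritz pair with $\eta\le Ce^{-a}$.*

*Proof.* We may assume that $a$ is large. In this proof we use the $A$-inner product and its norm, which changes $\eta$ by a bounded factor. Let $(\lambda,z)$ be the eigenpair with the highest level, with $\|z\|=1$. Apply to $s$ the polynomial whose roots are the eigenvalues with the next $n-1$ levels. This shows that $\mathrm{dist}(z,K_n)\le Ce^{-a}$.

Let $v_1,v_2,\dots$ be the Lanczos vectors. For $u\in K_l$, the part of $(A-\lambda I)u$ orthogonal to $K_l$ is $\beta_l\langle u,v_l\rangle v_{l+1}$, where $0<\beta_l\le\lambda_d$. Call $K_l$ *crowded* if it has two harmonic Ritz values within $c_0=g^2/(9\lambda_d)$ of $\lambda$.

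Suppose that $K_l$ is not crowded and $\mathrm{dist}(z,K_l)\le Ce^{-a}$. The projection $\hat z$ of $z$ on $K_l$ has $\|(A-\lambda I)\hat z\|\le Ce^{-a}$. So its components along harmonic Ritz vectors with $|\theta-\lambda|>c_0$ are $O(e^{-a})$. Exactly one harmonic Ritz vector remains. It makes an angle $O(e^{-a})$ with $z$, and it gives the desired pair.

Now suppose that $K_l$ is crowded. The span of the two vectors contains a unit vector $u_l\perp z$. Then $(A-\lambda I)u_l$ has norm at least $g$, while its projection on $K_l$ has norm at most $c_0$. Thus

$$\beta_l|\langle u_l,v_l\rangle|\ge g/2. \tag{3.1}$$

If $K_n$ is crowded, then $\beta_n\ge g/2$. For the projection $\hat z$ on $K_n$, we have $\beta_n|\langle\hat z,v_n\rangle|\le\|(A-\lambda I)\hat z\|$. It follows that $\mathrm{dist}(z,K_{n-1})\le Ce^{-a}$. If $K_{n-1}$ were also crowded, (3.1) would give

$$c_0\ge|\langle(A-\lambda I)u_n,u_{n-1}\rangle|=|\langle u_n,(A-\lambda I)u_{n-1}\rangle|\ge\frac{g^2}{4\lambda_d}-c_0,$$

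which is false. So the previous argument applies to $K_{n-1}$. ∎

**Proposition 3.3.** *The most accurate harmonic Ritz pair of $K_{n-1}(s)$ and $K_n(s)$ has $\log(1/\eta)=a+O(1)$. Suppose that $a$ exceeds a large constant and that this pair supplies the only shift. Then for one index $i$,*

$$\ell_i\ge x+a-C,\qquad \ell_i^+\le x-a+C,$$

*and all other levels change by at most $C$.*

*Proof.* Combine Lemmas 2.1, 3.1 and 3.2, using $\ell_i^+\le\ell_i+2\log\eta+C$. ∎

So a release reflects the highest level in the level $x$, or sends it lower still. We now list the rule. It has a parameter $L\ge2$ and a counter $\nu$, which starts at 1. Let $H_\nu=L^{3^{n-\nu}}$ for $\nu\le n$, and $H_\nu=L$ for $\nu>n$.

**The release rule R($n$).**

1. *Compare:* Find the pair $(\theta,y)$ with the smallest $\eta$ among the harmonic Ritz pairs of $K_{n-1}(s)$ and $K_n(s)$.
2. *Release:* If $\eta\le e^{-H_\nu}$, restart with $\theta$ as the only shift and increase $\nu$ by one.
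3. *Wait:* Otherwise, restart with the largest harmonic Ritz value of $K_n(s)$ as the only shift.

Step 3 is the usual restart of GMRES-IR$(n,n-1)$. The rule needs only the projected matrices, and at most two matrix-vector products rebuild $K_n$.

## 4. Fewer than $2m$ eigenvalues

### 4.1. Exact reflections

We first ignore the constants in Proposition 3.3. Consider $j=n+q$ levels, with $1\le q\le n-1$, of which at least $n+1$ are finite. Call $x=\ell_{(n+1)}$ the *pivot*. The top $n$ levels have heights $h_1\le\dots\le h_n$ above it. The others have depths $0=D_1\le\dots\le D_q$ below it. Write $\Delta=h_1$, $a=h_n$ and $h_0=0$.

An *exact reflection* moves the highest level to any position at or below $x-a$. The pivot then falls by the new value $\Delta^+$, which we assume is finite, and

$$h_u^+=h_{u-1}+\Delta^+,\qquad 1\le u\le n. \tag{4.1}$$

Since more levels lie in the top group than in the bottom group, a falling pivot tends to spread them out. The next lemma measures this in a way that tolerates ties and very deep levels.

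**Lemma 4.1.** *There are a function $\Phi$ of the levels and a number $\kappa\in(0,1)$, depending only on $n$, with these properties.*

(a) *$\kappa\Delta\le\Phi\le na$.*

(b) *If each level moves by at most $E$, then $\Phi$ changes by at most $4nE$.*

(c) *An exact reflection gives $\Phi^+\ge\Phi+\kappa\Delta^+$.*

*Proof.* Let $W=2n^2$, $\kappa=W^{-2n}$, and

$$S_{u,v}=h_1+\dots+h_u+D_1+\dots+D_v.$$

Let $\omega_{n,v}=W^{-2v}$, and $\omega_{u,v}=W^{1-2v}$ for $u<n$. Define

$$\Phi=\min\{\omega_{u,v}S_{u,v}:\ u\le n,\ 1\le v\le q,\ u+v\ge n+1\}.$$

Every admissible pair has $u\ge2$, and the weights lie in $[\kappa,1]$. This gives (b) and the lower bound in (a). The pair $(n,1)$ gives the upper bound.

For (c), let $(u,v)$ attain the minimum after the reflection. Put $\tilde S=S^+_{u,v}-(u-v)\Delta^+$. Since $\Delta^+\le S^+_{u,v}$, we have $\tilde S\le nS^+_{u,v}$. Let $D'\ge h_n$ be the depth of the moved level below the old pivot. By (4.1), $\tilde S$ equals $h_1+\dots+h_{u-1}$ plus the $v$ smallest of $D_2,\dots,D_q,D'$. There are three cases.

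- $D'$ is not among these $v$ numbers. Then $v<q$ and $S_{u-1,v+1}=\tilde S$. Also $\omega_{u-1,v+1}\le\omega_{u,v}/W$.
- $D'$ is among them and $u<n$. Then $S_{n,v}\le n\tilde S$. Also $\omega_{n,v}=\omega_{u,v}/W$.
- $D'$ is among them and $u=n$. Then $S^+_{n,v}\ge S_{n,v}+(n-v)\Delta^+$.

In the first two cases $\Phi\le\Phi^+/2$, and (c) follows from $\Phi^+\ge2\kappa\Delta^+$. In the third case it follows from $v\le n-1$. ∎

### 4.2. The rule follows the reflections

The next proposition has enough generality for section 6. Fix a set $\mathcal I$ of $j$ indices, with $n<j\le2n-1$, and compute $x,a,\Delta,\Phi$ from the levels in $\mathcal I$ only. Time $t$ is the moment just before the $t$th application of R($n$). We consider only times at which the pivot is finite, and we assume $x_1\le0$. Other restarts may come between the applications, subject to the following conditions.

(A1) At time $t$, no level outside $\mathcal I$ exceeds $x_t+C_0$.

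(A2) The other restarts do not increase the smallest harmonic Ritz value of $K_n(s)$.

(A3) Between times $t$ and $t+1$, the other restarts lower each level in $\mathcal I$ by a total between $0$ and $C_0+\gamma\Delta_{t+1}$, where $\gamma=\kappa/(8n+4)$.

**Proposition 4.2.** *There is $\xi>1$, depending only on $n$, for which the following holds. If $L$ is large enough in terms of $A,m,C_0$, then $x_t\le-\xi^t$ for $t\ge t_0$. The number $t_0$ depends only on $A,m,C_0,L$.*

*Proof.* Constants may depend on $C_0$, but not on $L$. By (A1), the $x$ and $a$ of section 3 are within $C_0$ of $x_t$ and $a_t$. For large $L$, Proposition 3.3 shows that the rule releases whenever $a_t\ge2H_\nu$. It also shows that at any release $a_t\ge H_\nu-C$, so that the released index belongs to $\mathcal I$.

The passage from a release at time $t$ to time $t+1$ consists of a perturbation of size $C$, an exact reflection, and a perturbation of size $C+\gamma\Delta_{t+1}$. Lemma 4.1 and (4.1) give

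$$\Phi_{t+1}\ge\Phi_t+\tfrac\kappa2\Delta_{t+1}-C,\qquad h_{u,t+1}\le h_{u-1,t}+2\Delta_{t+1}+C. \tag{4.2}$$

At time $t+1$, at most $n-1$ levels in $\mathcal I$ exceed $x_t+C$. Hence

$$x_{t+1}\le x_t-\Delta_{t+1}+C. \tag{4.3}$$

*Growth once $\Phi$ is large.* Suppose that $n$ consecutive applications are releases, and let $\Sigma=\Delta_{t+1}+\dots+\Delta_{t+n}$. By (4.2), $\Phi_{t+n}\le na_{t+n}\le2n\Sigma+C$. Summing (4.2) and (4.3) now gives

$$\Phi_{t+n}\ge\Phi_t+\frac{\kappa}{4n}\Phi_{t+n}-C,\qquad x_{t+n}\le x_t-\frac{\Phi_{t+n}}{2n}+C. \tag{4.4}$$

Assume that at some time $t$, with counter $\nu$,

$$\Phi_t\ge4nH_\nu. \tag{4.5}$$

During $n$ releases $\Phi$ loses at most $C$, so $a$ stays above $2H_\nu$. The sequence $H_\nu$ is nonincreasing, so the next $n$ applications are indeed releases. Then (4.4) gives $\Phi_{t+n}\ge(1+\kappa/(8n))\Phi_t$, and the argument repeats.

No application raises the pivot by more than $C$. The conclusion therefore holds for any $\xi$ with $1<\xi^n<1+\kappa/(8n)$, provided that (4.5) occurs within a bounded time. It remains to prove this.

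*The counter equals $\nu$ for at most $CH_\nu$ applications.* A waiting step retains the pair $(\theta_1,y_1)$, whose accuracy satisfies $\eta>e^{-H_\nu}$. The new $K_n$ contains $y_1$ and $Ay_1$. Rayleigh–Ritz on these two vectors gives $\theta_1^+\le\theta_1-c\eta^2$. By Lemma 3.1, $\eta^2\ge cf(\theta_1)$, where

$$f(\theta)=e^{-2H_\nu}+\min_l|\theta-\lambda_l|.$$

The function $f$ has Lipschitz constant 1, so the integral of $1/f$ from $\theta_1^+$ to $\theta_1$ is at least $c$. Its integral over $[\lambda_1,\lambda_d]$ is at most $CH_\nu$. With (A2), this proves the claim.

*Condition (4.5) occurs.* Let $q=j-n$, and let $t^*$ be the first time after the $q$th release. Suppose that (4.5) fails up to and including $t^*$. Then $\Delta\le CH_\nu$ at all these times.

An application lowers at most one level by more than $C$. So at time $t+1$, at least $n$ levels in $\mathcal I$ are above $x_t-C-\gamma\Delta_{t+1}$. Thus $x_{t+1}\ge x_t-CH_\nu$, where $\nu$ is the counter at time $t+1$. No level in $\mathcal I$ rises by more than $C$ in a step.

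The $\nu$th release puts a level at least $H_\nu-C$ below the pivot. At most $CH_{\nu+1}$ steps remain until $t^*$, and each reduces this depth by at most $CH_{\nu+1}$. Since $H_\nu=H_{\nu+1}^3$ for $\nu\le q$, the depth stays above $H_\nu/2$ when $L$ is large. In particular, this index is not released again before $t^*$.

At time $t^*$ there are then $q$ levels of $\mathcal I$ strictly below the pivot. There is room for only $q-1$, a contradiction. ∎

**Theorem 4.3.** *For each $m\ge2$ there is $\xi>1$ with the following property. Let $A$ be Hermitian positive definite with at most $2m-1$ distinct eigenvalues, and let $L$ be large enough in terms of $A$ and $m$. If every restart of GMRES-IR is made by* R($m$)*, then for every $b$,*

$$\|r_N\|\le\exp(-\xi^N)\,\|b\|\qquad\text{for all }N\ge N_0(A,m,L).$$

*Proof.* If $d\le m$, the first cycle terminates. Otherwise apply Proposition 4.2 with $n=m$ and $\mathcal I=\{1,\dots,d\}$. Conditions (A1)–(A3) hold trivially. Lemma 2.1 gives $\|r_N\|\le Ce^{x_N}$, and a slightly smaller $\xi$ absorbs the constant. ∎

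## 5. At least $2m$ eigenvalues

A shift may happen to fall extremely close to an eigenvalue, and a strategy could search among its choices for such events. We show that for almost every $b$ the search gains little. The key is that restarts locally preserve volume in the levels.

In this section $d\ge2m$. A *type* of restart is a choice of $n\le m$ and of the positions of the shifts among $\theta_1,\dots,\theta_n$. There are fewer than $2^{m+1}$ types. Each defines a smooth map $F:\ell\mapsto\ell^+$ on the open subset of $\mathbb R^d$ where no shift is an eigenvalue.

**Lemma 5.1.** *The Jacobian determinant of $F$ is $(-1)^p$, where $p$ is the number of shifts. Moreover, $\mathrm{vol}\,F^{-1}(X)\le2^d\,\mathrm{vol}\,X$ for every measurable $X$.*

*Proof.* Write $[f]=\sum_lw_lf(\lambda_l)$, with $w_l=\lambda_le^{2\ell_l}$. Let $P$ be the monic orthogonal polynomial of degree $n$. For each root $\theta$, let $P_\theta=P/(z-\theta)$. Then $[PP_\theta]=0$, and $[P_\theta P_{\theta'}]=0$ for $\theta\ne\theta'$.

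Differentiate the relation $[Pf]=0$ for a fixed $f$ of degree less than $n$, and then put $f=P_\theta$. This gives

$$\frac{\partial\theta}{\partial\ell_l}=\frac{2w_lP(\lambda_l)P_\theta(\lambda_l)}{[P_\theta^2]}.$$

Since $\ell_l^+=\ell_l+\sum_{\text{shifts}}\log|1-\lambda_l/\theta|$, the Jacobian matrix is $I+YZ$, where

$$Y_{l\theta}=-\frac1{\lambda_l-\theta}-\frac1\theta,\qquad Z_{\theta l}=\frac{\partial\theta}{\partial\ell_l}.$$

The two orthogonality relations give $ZY=-2I_p$. So $\det(I+YZ)=\det(I_p+ZY)=(-1)^p$.

Next, $\ell^+$ determines the squared components of $r$ in (2.1), because $r$ is the GMRES residual for $K_{n-p}(s^+)$. Each shift satisfies $\sum_l\lambda_lr_l^2/(\lambda_l-\theta)=0$, and this equation has at most $d-1$ solutions. The shifts and $\ell^+$ determine $\ell$. So a point has at most $2^d$ preimages, and the change of variables formula finishes the proof. ∎

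Heine's formula [17, section 2.2] says that

$$P(\lambda_i)=\frac{\sum_{|S|=n}V_S^2\,w_S\prod_{l\in S}(\lambda_i-\lambda_l)}{\sum_{|S|=n}V_S^2\,w_S}. \tag{5.1}$$

Here $w_S=\prod_{l\in S}w_l$, and $V_S$ is the Vandermonde determinant of the eigenvalues indexed by $S$. Call $\ell$ *$R$-regular* if, for all $i$ and all $n\le m$, the numerator has modulus at least $e^{-R}$ times that of its largest term.

**Lemma 5.2.** *In any unit cube, the points that are not $R$-regular have volume at most $Ce^{-R/d}$. If $\ell$ is $R$-regular and $x=\ell_{(m+1)}$, then every restart satisfies*

$$\min(\ell_i,\,2x-\ell_i)-R-C\le\ell_i^+\le\ell_i+C\qquad\text{for all }i. \tag{5.2}$$

*Proof.* The numerator in (5.1) is affine in each $w_l$. After rescaling, it is a polynomial $f$ on $[1,e^2]^d$, affine in each variable, whose largest coefficient has modulus 1. We show by induction on $d$ that one coefficient of modulus 1 is enough to give $\mathrm{vol}\{|f|<\tau\}\le C\tau^{1/d}$.

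Write $f=f_0+t_df_1$, and suppose first that this coefficient belongs to $f_1$. The set where $|f_1|<\tau^{1-1/d}$ has volume at most $C\tau^{1/d}$ by induction, and it is empty for $d=1$. Elsewhere, $|f|<\tau$ confines $t_d$ to an interval of length at most $2\tau^{1/d}$. If the coefficient belongs to $f_0$, use $f/t_d$ and the variable $1/t_d$ instead. This proves the first claim.

The nonzero terms of the numerator are exactly those with $i\notin S$. So at an $R$-regular point,

$$|P(\lambda_i)|\ge ce^{-R}\,\frac{\max_{S\not\ni i}w_S}{\max_Sw_S}\ge ce^{-R}\min\bigl(1,e^{2(\ell_{(n+1)}-\ell_i)}\bigr).$$

Now use $c|P(\lambda_i)|\le|\psi(\lambda_i)|\le C$ and $\ell_{(n+1)}\ge x$. ∎

**Theorem 5.3.** *Let $A$ be Hermitian positive definite with at least $2m$ distinct eigenvalues. For almost every $b$ there is $C_b$ such that every sequence of restarts, with one restart of dimension at most $m$ after each cycle, gives*

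$$\|r_N\|\ge\exp(-C_bN^3)\,\|b\|\qquad\text{for all }N\ge1.$$

*Proof.* A null set of initial levels corresponds to a null set of vectors $b$. So fix a unit cube of initial levels, on which constants may depend, and let $R\ge1$.

Say that a point of the cube *fails at $N$* if $N\ge0$ is the first integer for which some sequence of $N$ restarts leads to a point that is not $R(N+1)$-regular. By (5.2), that point has all its levels in $[-CR\,3^N,CR\,3^N]$. Lemmas 5.1 and 5.2 bound the volume of the points that fail at $N$ by

$$(2^{m+1}2^d)^N\,(CR\,3^N)^d\,e^{-R(N+1)/d}.$$

The sum over $N\ge0$ tends to zero as $R\to\infty$. Thus for almost every $b$ there is an $R$ for which no failure occurs.

Fix such $b$ and $R$. Consider the $N$th restart of any sequence, and put $E=RN+C$. Let $\Sigma_l$ be the sum of the $l$ highest levels, let $J$ index the $2m$ highest, and define

$$\Psi=2\Sigma_m-\Sigma_{2m}=\sum_{i\in J}|\ell_i-x|.$$

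By (5.2), $|\ell_i^+-x|\le|\ell_i-x|+E$. So if the new value of $2\Sigma_m-\Sigma_{2m}$ is computed within $J$, it is at most $\Psi+2mE$.

Including the other indices can only increase $\Sigma_{2m}$. It increases $\Sigma_m$ by at most $2mE$, because the lower $m$ indices of $J$ have new levels at least $\ell_{(2m)}-E$, while those outside $J$ have new levels at most $\ell_{(2m)}+E$. Hence $\Psi^+\le\Psi+6mE$, and $\Psi=O(N^2)$.

Applying (5.2) to the $m+1$ highest levels gives $x^+\ge x-\Psi-E$. So $x$ falls by $O(N^3)$ in $N$ restarts. Lemma 2.1 completes the proof. ∎

## 6. Deflating $2k-1$ eigenvalues with $k$ vectors

We now allow any number of eigenvalues. Fix $2\le k<m$, $p=m-k$, and $0<\alpha<\beta$. Assume that

$$\lambda_j\le\epsilon<\alpha/2,\qquad \lambda_{j+1},\dots,\lambda_d\in[\alpha,\beta],\qquad k<j\le2k-1, \tag{6.1}$$

and that $b$ has a nonzero component for each of $\lambda_1,\dots,\lambda_j$. Exact deflation of all $j$ small eigenvalues would give the standard bound per cycle

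$$\rho=1\Big/T_p\Bigl(\frac{\beta+\alpha}{\beta-\alpha}\Bigr),$$

where $T_p$ is the Chebyshev polynomial. Let $\sigma=(1+\rho)/2$. The method below is standard GMRES-IR, except that it pauses to apply the release rule when convergence slows down.

**GMRES-IR($m,k$) with releasing.** The parameters are $N_*$ and $L$.

1. *Iterate:* Run a cycle on $K_m(s)$. Call it slow if $\mathrm{res}_m(s)>\sigma\,\mathrm{res}_k(s)$.
2. *Restart:* Use as shifts those of $\theta_{k+1},\dots,\theta_m$ that exceed $\alpha/2$, if any.
3. *Pause:* Apply R($k$) once if $\theta_{k+1}\le\alpha/2$, or if the cycle was slow and more than $N_*$ cycles have been run since the last pause or the start. Go to 1.

At most $k$ approximate eigenvectors are carried into a cycle. Each cycle after the first costs $p$ matrix-vector products, and a pause adds at most two.

Let $\mathcal I=\{1,\dots,j\}$, and let $J$ index the $k$ highest levels in $\mathcal I$, with ties going to the smaller index. Let $x$ be the $(k+1)$st level in $\mathcal I$, and let $B$ be the highest level outside $\mathcal I$. Define

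$$Q(z)=\prod_{i\in J}(1-z/\lambda_i),\qquad G=\|Q(A)s\|,$$

$$U=\log G-x,\qquad V=\log G-\min_{i\in J}\ell_i.$$

Then $\log G=\max(B,x)+O(1)$ and $ce^x\le\mathrm{res}_k(s)\le G$. If $x=-\infty$, then $U=\infty$. Define $\chi>0$ by $e^{-2\chi}=1-\alpha/(2\beta)$.

**Lemma 6.1.** *There is a constant $M$ with these properties.*

(a) *Step 2 gives $\|Q(A)s^+\|\le G$. If $U\ge M$ and there is a shift, it gives $\|Q(A)s^+\|\le e^{-\chi}G$.*

(b) *Step 2 does not increase the smallest harmonic Ritz value of $K_k(s)$.*

(c) *$\mathrm{res}_m(s)\le\rho\,(1+Ce^{-U}+Ce^V)\,\mathrm{res}_k(s)$. A cycle with $U\ge M$ and $V\le-M$ is not slow.*

(d) *If $\theta_{k+1}\le\alpha/2$, then $U\le M$ after step 2.*

*Proof.* For (a) and (b) we may assume that there is a shift. We use the Gauss rule with nodes $\theta_1,\dots,\theta_m$, which is exact through degree $2m-1$. The values of $\psi^2$ are nonincreasing along these nodes, and $\psi(z)^2\le1-z/\beta$ at each of them.

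Applying the rule to $Q^2(\psi^2-1+z/\beta)/z$ gives

$$\|Q(A)s^+\|^2\le G^2-\|A^{1/2}Q(A)s\|^2/\beta.$$

The part of $Q(A)s$ indexed by $\mathcal I$ has norm at most $Ce^{-U}G$. This proves (a).

Let $(\theta,\phi(A)s)$ be the smallest harmonic Ritz pair of $K_k(s)$. The Gauss sum of $(z-\theta)\phi^2$ is zero. Since $\psi^2$ is nonincreasing along the nodes, the Gauss sum of $(z-\theta)\phi^2\psi^2$ is at most zero. So the Rayleigh quotient of $\phi(A)s^+$ in the $A$-inner product is at most $\theta$. This proves (b), which is a case of Markov's monotonicity theorem [17, section 6.12].

The scaled Chebyshev polynomial is bounded by $\rho$ on $[\alpha,\beta]$ and by 1 on $[0,\alpha]$. Multiplying it by $Q$ gives $\mathrm{res}_m(s)\le(\rho+Ce^{-U})G$. Now let $\pi$ be the GMRES polynomial of degree $k$. From $\|\pi(A)s\|\le G$ we get $|\pi(\lambda_i)|\le e^V$ for $i\in J$. Interpolation at these points and at zero gives $|\pi-Q|\le Ce^V$ on the spectrum. The components of $s$ outside $J$ have norm at most $CG$, so $G\le\mathrm{res}_k(s)+Ce^VG$. This proves (c) when $Ce^V\le1/2$. Otherwise use $\mathrm{res}_m\le\mathrm{res}_k$.

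In case (d), $K_{k+1}(s^+)$ lies in the span of harmonic Ritz vectors with values at most $\alpha/2$. With $Q$ updated, $y=Q(A)s^+$ therefore satisfies $\sum_l\lambda_l(\lambda_l-\alpha/2)y_l^2\le0$. So $\|y\|$ is at most $C$ times the norm of its part in $\mathcal I$, which is $O(e^x)$. ∎

**Theorem 6.2.** *There is $\epsilon>0$, depending only on $m,k,\alpha,\beta$, with the following property. Let $A$ be Hermitian positive definite and satisfy (6.1), and let $b$ have a nonzero component for each of $\lambda_1,\dots,\lambda_j$. If $N_*$ and then $L$ are chosen large enough, depending on $A$ and $b$, then GMRES-IR$(m,k)$ with releasing satisfies*

$$\|r_N\|\le(N+1)^C\rho^N\|b\|\qquad\text{for all }N\ge1,$$

*with $C$ independent of $N$. In particular, $\limsup\|r_N\|^{1/N}\le\rho$.*

*Proof.* Constants may now depend on $b$. Step 2 lowers each level in $\mathcal I$ by an amount between $0$ and $\delta=-p\log(1-2\epsilon/\alpha)$. Choose $\epsilon$ so that

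$$\delta\le\gamma\chi/4,\qquad \delta\le\tfrac12\log(1/\sigma),$$

with $\gamma$ from (A3) for $n=k$.

*One phase.* A phase is a run of cycles up to the next pause, if there is one. Number its cycles $t=0,1,\dots$. For $i<i'$ in $\mathcal I$, the difference $\ell_i-\ell_{i'}$ is nondecreasing during a phase. So $J$ changes at most $j^2$ times, and these changes alter $\log G$ by a total of $O(1)$.

Let $t_1$ be the first cycle with $U<M$, or the length of the phase if there is none. By Lemma 6.1(a),

$$U_{t'}-U_t\le C-\tfrac\chi2(t'-t),\qquad V_{t'}-V_t\le C-\tfrac\chi2(t'-t)\qquad(t\le t'<t_1), \tag{6.2}$$

where the first inequality is omitted if $U=\infty$. Apart from the changes of $J$, the quantity $U$ rises by at most $\delta$ in a cycle, and it falls when $U\ge M$ and there is a shift. So once $U<M$, it stays below $M+C$ for the rest of the phase. These constants do not depend on $N_*$.

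*Conditions (A1) and (A2).* Suppose that a pause occurs with $U\le M+C$, so that $B\le x+C$. The rule lowers at most one level by more than $C$. Afterward, $k$ levels in $\mathcal I$ are still at least $x-C$, and the next phase starts with $V_0\le C$. The first phase also has $V_0\le C$, by the assumption on $b$.

Choose $N_*$ so that this bound and (6.2) give $V_t\le-M$ for $N_*\le t<t_1$. By Lemma 6.1(c), a slow cycle can then end the phase only after $U$ has fallen below $M$. Lemma 6.1(d) covers the other kind of pause. By induction, every pause has $U\le M+C$. This gives (A1), and Lemma 6.1(b) gives (A2). From here on, constants may depend on $N_*$.

*Condition (A3).* For $t\ge\max(t_1,N_*)$, every cycle except the last reduces $\mathrm{res}_k$ by at least the factor $\sigma$. But here $\log\mathrm{res}_k=x+O(1)$, and $x$ falls by at most $\frac12\log(1/\sigma)$ per cycle. So the phase has at most $t_1+C$ cycles.

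Let $\Delta'$ and $\Delta''$ be the values of $\Delta$ at the start and end of a finite phase. Since $U_0=V_0+\Delta'$, (6.2) gives $t_1\le2\Delta'/\chi+C$. The largest drop $E$ of a level in $\mathcal I$ therefore satisfies

$$E\le\tfrac\gamma2\Delta'+C\le\tfrac\gamma2(\Delta''+E)+C.$$

Thus $E\le\gamma\Delta''+C$, which is (A3). Choose $L$ so that Proposition 4.2 applies.

*The residual.* By (6.2), the sum of $e^{-U_t}+e^{V_t}$ over $t<t_1$ is bounded. Only a bounded number of cycles follow. By Lemma 6.1(c), the reduction factors of the first $t$ cycles of any phase have product at most $C\rho^t$. Within a phase $\mathrm{res}_k(s^+)=\mathrm{res}_m(s)$, and the restarts that end it increase $\mathrm{res}_k$ by at most a constant factor. If $P$ pauses precede cycle $N$, it follows that

$$\|r_N\|\le C^{P+1}\rho^N.$$

At a pause $\mathrm{res}_k\le Ce^x$. So Proposition 4.2 also gives $\|r_N\|\le C\exp(-\xi^P)$ when $P\ge t_0$. Use this second bound if $P\ge t_0$ and $\xi^P\ge N\log(1/\rho)$. Otherwise $P=O(\log(N+1))$, and the first bound gives the result. ∎

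## 7. Examples

These examples are worked by hand.

*Example 7.1.* Let $m=2$ and start exact reflections from the levels $0,-1,-2$, always moving the highest to $x-a$. The pivots are $-2,-4,-7,-12,-20,-33,\dots$, and their differences are Fibonacci numbers. With the four levels $0,-1,-2,-3$, each reflection merely translates the set by one. This is the threshold in its smallest case.

*Example 7.2.* Let $d=m+1$ and $m\ge2$. Standard GMRES($m$) reduces the residual by the same factor in every cycle [18]. Under the hypotheses of Theorem 4.3, and barring termination, eventually every application is a release and $a_t\to\infty$. The released level becomes the new pivot. So Proposition 3.3 and (4.1) give

$$\Delta_{t+1}\ge a_t-C\ge\Delta_t+\dots+\Delta_{t-m+1}-C.$$

By (4.3), the R-order of convergence is at least the positive root of $\xi^m=\xi^{m-1}+\dots+1$. This is the golden ratio for $m=2$, and it tends to 2 as $m$ grows.

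*Example 7.3.* For the sizes $m=25$ and $k=10$ used in [12], Theorem 6.2 covers 19 sufficiently small eigenvalues, with the same 15 matrix-vector products per cycle apart from pauses. With $k=24$ it covers 47, which is more than the dimension of the whole subspace.

## 8. Conclusion

For Hermitian positive definite matrices, an eigenvalue can stay deflated after its vector has been discarded. With subspaces of dimension at most $m$, this gives convergence of R-order greater than one for up to $2m-1$ distinct eigenvalues. Beyond that number, no selection of harmonic Ritz shifts does so, except on a null set of right-hand sides. The same mechanism lets $k$ retained vectors serve for $2k-1$ sufficiently small eigenvalues of a large matrix.

Several questions remain. We have not shown that $2k-1$ is the largest possible number in Theorem 6.2, or found the best $\xi$ in Theorem 4.3. The tolerances were chosen for the proof and are far too strict for computation, where rounding will limit how far a release can lower a level. Finally, the argument rests on the second-order accuracy in Lemma 3.1. This generally fails for nonnormal matrices, so their capacity may be smaller.

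## References

[1] J. Baglama, D. Calvetti, G. H. Golub, and L. Reichel, *Adaptively preconditioned GMRES algorithms*, SIAM J. Sci. Comput., 20 (1999), pp. 243–269.

[2] M. J. Colbrook, G. Stepaniants, and A. Townsend, *A complete resolution of Forsythe's conjecture: Consequences for restarted Krylov methods and discrete dynamics*, arXiv:2609.04659, 2026.

[3] Y.-H. Dai and R. Fletcher, *On the asymptotic behaviour of some new gradient methods*, Math. Program., 103 (2005), pp. 541–559.

[4] G. E. Forsythe, *On the asymptotic directions of the s-dimensional optimum gradient method*, Numer. Math., 11 (1968), pp. 57–76.

[5] A. Greenbaum, V. L. Druskin, and L. A. Knizhnerman, *On solving indefinite symmetric linear systems by means of the Lanczos method*, Comput. Math. Math. Phys., 39 (1999), pp. 350–356.

[6] R. Gu, *Doubly exponential convergence of the cyclic steepest descent method for strictly convex quadratics in arbitrary dimensions*, arXiv:2609.25800, 2026.

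[7] R. Gu, *Superlinear convergence of cyclic gradient methods with historical Ritz step sizes*, arXiv:2610.32705, 2026.

[8] Z. Jia and G. W. Stewart, *An analysis of the Rayleigh–Ritz method for approximating eigenspaces*, Math. Comp., 70 (2001), pp. 637–647.

[9] R. B. Lehoucq and D. C. Sorensen, *Deflation techniques for an implicitly restarted Arnoldi iteration*, SIAM J. Matrix Anal. Appl., 17 (1996), pp. 789–821.

[10] Y. Li and Q. Wang, *Counterexamples to R-superlinear convergence of cyclic steepest descent*, arXiv:2610.00939, 2026.

[11] R. B. Morgan, *A restarted GMRES method augmented with eigenvectors*, SIAM J. Matrix Anal. Appl., 16 (1995), pp. 1154–1171.

[12] R. B. Morgan, *Implicitly restarted GMRES and Arnoldi methods for nonsymmetric systems of equations*, SIAM J. Matrix Anal. Appl., 21 (2000), pp. 1112–1135.

[13] R. B. Morgan, *GMRES with deflated restarting*, SIAM J. Sci. Comput., 24 (2002), pp. 20–37.

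[14] Y. Saad and M. H. Schultz, *GMRES: A generalized minimal residual algorithm for solving nonsymmetric linear systems*, SIAM J. Sci. Statist. Comput., 7 (1986), pp. 856–869.

[15] D. C. Sorensen, *Implicit application of polynomial filters in a k-step Arnoldi method*, SIAM J. Matrix Anal. Appl., 13 (1992), pp. 357–385.

[16] A. Stathopoulos, Y. Saad, and K. Wu, *Dynamic thick restarting of the Davidson, and the implicitly restarted Arnoldi methods*, SIAM J. Sci. Comput., 19 (1998), pp. 227–245.

[17] G. Szegő, *Orthogonal Polynomials*, 4th ed., American Mathematical Society, Providence, RI, 1975.

[18] E. Vecharynski and J. Langou, *The cycle-convergence of restarted GMRES for normal matrices is sublinear*, SIAM J. Sci. Comput., 32 (2010), pp. 186–196.
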